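# Sharp Horizon-Free Error Bounds for Midpoint Abstractions of Thermostatically Controlled Loads with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esmaeil Zadeh Soudjani and Abate abstract a population of Thermostatically Controlled Loads (TCL) by finite Markov chains. For bin width $\upsilon$ and Gaussian noise of standard deviation $\sigma$, their bound on the normalized expected power after $N$ steps is of order $N\upsilon/\sigma$, plus a truncation term. This work replaces $N\upsilon/\sigma$ by $C(\upsilon/\sigma)^2$ for loads that start in the dead-band, up to a decaying term caused by rounding the initial state. The representative points must be bin midpoints, and $\upsilon/\sigma$ must satisfy a logarithmic resolution condition. The constant, which is not evaluated numerically, depends only on a bound for three dimensionless parameter ratios, and not on the horizon or the mixing time. If the two unbounded bins are not made absorbing, the truncation term is horizon-free as well. Examples show that the quadratic order is optimal and that the resolution condition is necessary up to a constant. The bound is extended to clustered populations with a common dead-band and noise level.

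**Key words.** Thermostatically controlled loads, Markov chains, Formal abstractions, Uniform-in-time error bounds, Coupling

## 1. Introduction

Large populations of Thermostatically Controlled Loads (TCL) can provide regulation services to a power grid, provided that their total consumption can be predicted. The stochastic model of [14, 3] describes each load by a noisy linear temperature equation and a relay. The work in [11] aggregates such loads by counting them within temperature bins, and [4] studies the relaxation of continuous-time populations to equilibrium.

The contribution in [7] turns binning into a formal abstraction. Its main error estimate [7, Theorem 2.11] states that, for $n_p$ identical loads, the expected power of the population and that of its abstraction differ at time $N$ by at most

$$
n_pP_{rate,ON}\,(N-1)\Big[\frac{N-2}{2}\,\epsilon+\frac{2a}{\sigma\sqrt{2\pi}}\,\upsilon\Big]. \tag{1.1}
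$$

Here $a\in(0,1)$ is the thermal decay factor. The truncation error $\epsilon$ stays small only if the partitioned range grows at least like $a^{-N}$. The approach is extended in [9] to randomly varying thermal resistances. The work in [8] treats state densities of general Markov processes, including higher-order schemes, with errors again accumulated step by step.

General tools can remove the dependence on the horizon: perturbation theory for geometrically ergodic chains [16], its use for state discretization [10], and derivative estimates for diffusion semigroups [5]. The standard perturbation bound, however, multiplies the one-step error by the mixing time, which for a TCL diverges as the sampling time tends to zero. Refinements exist for autoregressive processes with regular dynamics [6] and for Gibbs samplers [12]. They do not cover a discontinuous relay with memory.

This article shows that the midpoint abstraction pays for neither the horizon nor the mixing time. Under Assumption 1 and the resolution condition (2.3), its partitioning error is $O(\upsilon^2/\sigma^2)$ at all times, apart from a decaying initial rounding term. The bound holds for the whole distribution over the bins, and its order is optimal. To our knowledge, no such bound was available for TCL.

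The argument bounds the error made at time $t$ by $(\upsilon/\sigma)^2$ times the variation of the current density times the slope of the value function. Sharing derivatives in this way is familiar from weak error analysis [2]. The main work is to estimate both factors, across the switching thresholds, well enough that their product sums to a constant.

Section 2 recalls the abstraction and states the bounds for homogeneous populations. Section 3 deals with clustering, and Section 4 with the case study of [7]. Proofs are collected in the Appendix.

## 2. Abstraction Error for a Homogeneous Population of TCL

### 2.1. Model of a Single TCL

A cooling TCL has state $s=(m,\theta)\in\{0,1\}\times\mathbb R$. Its temperature obeys

$$
\theta(t+1)=a\theta(t)+(1-a)\big(\theta_a-m(t)RP_{rate}\big)+\sigma w(t), \tag{2.1}
$$

where the $w(t)$ are independent standard normal variables. Here $\theta_a$ is the ambient temperature, $R$ the thermal resistance, and $P_{rate}$ the rate of energy transfer. Further, $a=e^{-h/RC_{th}}$, with sampling time $h$ and thermal capacitance $C_{th}$.

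The dead-band is $[\theta_-,\theta_+]$, with $\theta_\pm=\theta_s\pm\delta/2$ and a fixed set-point $\theta_s$. The mode $m(t+1)$ equals $0$ if $\theta(t)<\theta_-$, equals $1$ if $\theta(t)>\theta_+$, and equals $m(t)$ otherwise. We write $P$ for the transition kernel of this process.

Let us introduce the dimensionless quantities

$$
\beta=1-a,\qquad \Delta=\frac\delta\sigma,\qquad d=\frac{\beta RP_{rate}}{\sigma},\qquad \ell=2+\Delta+\frac1d,
$$

$$
d_0=\frac{\beta(\theta_a-\theta_+)}{\sigma},\qquad d_1=\frac{\beta(\theta_--\theta_a+RP_{rate})}{\sigma}.
$$

They satisfy $d=d_0+d_1+\beta\Delta$. In the coordinate $x=(\theta-\theta_s)/\sigma$, equation (2.1) reads

$$
x_{t+1}=ax_t+b_{m_t}+w_t,\qquad b_m=\frac{\beta(\theta_a-\theta_s-mRP_{rate})}{\sigma}. \tag{2.2}
$$

**Assumption 1.** For some $K\ge1$,

$$
\min\{d_0,d_1\}\ge d/K,\qquad d\le K,\qquad \beta\le Kd^2 .
$$

The first inequality keeps the dead-band away from the two equilibrium temperatures. The second bounds the drift of one step relative to its noise. The third bounds the noise accumulated over a thermal time constant relative to $RP_{rate}$. The assumption places no upper bound on $\ell$.

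Throughout, $C$ and $c$ denote positive constants that depend **only on $K$** and may change from line to line.

### 2.2. Finite Abstraction with Midpoint Representatives

Following [7], take integers $1\le\mathsf l<\mathsf m$, and put $\upsilon=\delta/(2\mathsf l)$ and $\mathcal L=2\mathsf m\upsilon$. The *range* $[\theta_s-\mathcal L/2,\theta_s+\mathcal L/2]$ is divided into bins of width $\upsilon$, and its complement into two unbounded bins. A common endpoint belongs to the bin closer to $\theta_s$, and $\theta_s$ itself to either adjacent bin.

An abstract state consists of a mode and a bin. Its transition probabilities are those of (2.1) started at the representative point of the bin. Bounded bins are represented by their midpoints. We consider two chains:

- $\mathcal M$, the chain of [7], in which the unbounded bins are absorbing;
- $\mathcal M^\circ$, in which they are ordinary states, represented by $\theta_s\pm(\mathcal L+\upsilon)/2$.

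We put $\rho=\upsilon/\sigma$.

### 2.3. Regularity of Value Functions and of Densities

Define the weight

$$
W(s)=\exp\big(\kappa\operatorname{dist}(\theta,[\theta_-,\theta_+])/\sigma\big),\qquad\kappa=\kappa_0d,
$$

where $\kappa_0=\kappa_0(K)>0$ is fixed in the Appendix. Notice that $W=1$ on the dead-band. For a function $f$ and a signed measure $\mu$, let

$$
\|f\|=\sup\frac{|f|}{W},\qquad [f]=\sup_{m,\ |x-x'|\le1}\frac{|f(m,x)-f(m,x')|}{W(m,x)},\qquad \|\mu\|=\int W\,d|\mu| .
$$

If $\mu$ has a density, $\partial\mu$ denotes its derivative in $x$. The first result describes how fast value functions flatten.

**Theorem 2.1.** *Under Assumption 1, for all $k\ge0$,*

$$
[P^kf]\le C\alpha_k\|f\|,\qquad \alpha_k=(k+1)^{-1/2}e^{-ck/\ell^2}.
$$

*Moreover, $P$ has an invariant law $\pi$ with $\|\pi\|\le C$ and $\|P^kf-\pi f\|\le Ce^{-ck/\ell^2}\|f\|$.*

The second result is the counterpart for densities.

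**Theorem 2.2.** *Under Assumption 1, for all $k\ge1$,*

$$
\|\partial(\mu P^k)\|\le C\omega_k\|\mu\|,\qquad \omega_k=k^{-1/2}+\ell^{-1}.
$$

The decisive property of these rates is that $\sum_{t=1}^{N-1}\omega_t\alpha_{N-1-t}\le C$ for all $N$ and $\ell$.

### 2.4. Horizon-Free Quantification of the Error

For an initial state $s_0$ with temperature in the range, let $\rho_0\le\rho/2$ be the distance of this temperature from its representative point, divided by $\sigma$. Define

$$
\mathcal E_N(s_0)=W(s_0)^2\Big[\rho^2+\frac{\rho_0}{\sqrt N}\,e^{-cN/\ell^2}+\Gamma_N\,e^{-cd\mathcal L/\sigma}\Big],
$$

where $\Gamma_N=1$ for $\mathcal M^\circ$ and $\Gamma_N=1+Nd^2$ for $\mathcal M$.

**Theorem 2.3.** *There is $c_*=c_*(K)>0$ with the following property. Let Assumption 1 hold, let $\mathcal L\ge2\delta$, and suppose that*

$$
\rho^2\log\ell\le c_* . \tag{2.3}
$$

*Let $p_i(N)$ be the probability that the TCL started at $s_0$ lies in the abstract state $i$ at time $N$. Let $\hat p_i(N)$ be the same probability for $\mathcal M^\circ$ or $\mathcal M$, started at the abstract state containing $s_0$. Then*

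$$
\sum_i|p_i(N)-\hat p_i(N)|\le C\,\mathcal E_N(s_0)\qquad\text{for all }N\ge1 .
$$

*If the chain is instead started at time one from $\hat p(1)=p(1)$, the term containing $\rho_0$ can be omitted.*

The second initialization is borrowed from [8].

Consider now $n_p$ independent, identical TCL, with total power $y(t)=P_{rate,ON}\sum_jm_j(t)$. Let $y_{abs}(t)$ be the same sum over $n_p$ independent chains. It is the output of the aggregated model of [7], since passing to bin counts is exact.

**Theorem 2.4.** *Under the hypotheses of Theorem 2.3, for all initial states $s_{0j}$ with temperatures in the range and all $N\ge1$,*

$$
\big|\mathbb E\,y(N)-\mathbb E\,y_{abs}(N)\big|\le C\,P_{rate,ON}\sum_{j=1}^{n_p}\mathcal E_N(s_{0j}).
$$

*For each $N$, the same bound holds for $\mathbb E|y(N)-y_{abs}(N)|$ under a suitable coupling. In particular, if all loads start in the dead-band and $\mathcal M^\circ$ is initialized at time one, then*

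$$
\sup_{N\ge1}\big|\mathbb E\,y(N)-\mathbb E\,y_{abs}(N)\big|\le C\,n_pP_{rate,ON}\Big[\frac{\upsilon^2}{\sigma^2}+e^{-cd\mathcal L/\sigma}\Big]. \tag{2.4}
$$

*Remark 1.* For a fixed TCL, (2.4) gives normalized error $\varepsilon$ at all times with $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ states. For large $N$, bound (1.1) needs at least order $Na^{-N}/\varepsilon$ states. On the other hand, (1.1) has explicit constants and allows any bin width and representative points.

### 2.5. Sharpness of the Bound

The next result shows that the order $\rho^2$ is attained, that (2.3) cannot be relaxed beyond the value of $c_*$, and that arbitrary representative points cannot be allowed.

**Theorem 2.5.** *In each case below and for every sufficiently small $\rho$, there exist a TCL satisfying Assumption 1 with $K=3$, an initial state at a representative point in the dead-band, and a horizon with the following property. For all large $\mathcal L$ and for both chains, the error in the expected mode is:*

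1. *at least $\rho^2/100$, while $\rho^2\log\ell\to0$ as $\rho\to0$;*
2. *at least $1/2$, while $\rho^2\log\ell\le41$;*
3. *at least $1/2$, while $\rho^2\log\ell\to0$, if all representative points are shifted by $\upsilon/4$.*

## 3. Abstraction Error for a Heterogeneous Population of TCL

The clustering method of [7] replaces each load by a representative of its cluster. The additional error is bounded there by a quantity linear in $N$. Theorem 2.1 removes this growth when the loads share $\theta_s$, $\delta$ and $\sigma$. Tildes mark the parameters of the actual load.

**Theorem 3.1.** *Let a load and its representative share $\theta_s,\delta,\sigma$, satisfy Assumption 1, and start at the same state in the dead-band. Suppose that, for some $\upsilon_a\le1/4$,*

$$
|\tilde a-a|\le\upsilon_a\beta,\qquad|\tilde b_m-b_m|\le\upsilon_ad\quad(m=0,1).
$$

*Then, at every time, their state distributions differ in total variation by at most $C\upsilon_a(1+d\Delta)$.*

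Adding this term to the bound of Theorem 2.3 for the representative bounds the error of the clustered abstraction, load by load.

## 4. Application to the Case Study

The case study of [7] has $\theta_s=20$, $\delta=0.5$, $\theta_a=32$ and $RP_{rate}=28$, in degrees Celsius. Its time constant is $RC_{th}=20$ hours, and $\sigma=\sigma_0\sqrt h$ with $\sigma_0\in\{0.001,0.01\}$. For every $h\le10$ seconds,

$$
\min\{d_0,d_1\}/d>0.41,\qquad d<1.3,\qquad\beta/d^2<0.01 .
$$

Hence $K=3$ covers both noise levels and all these sampling times. By contrast, the mixing scale $\ell^2$ is about $2.6\cdot10^4$ for $h=10$ and $\sigma_0=0.001$, and it grows like $1/h$.

Fix a tolerance and a physical horizon $Nh$, and let $h\to0$. Bound (1.1) requires at least order $h^{-3/2}$ bins. Since $d/\sigma$ has a positive limit, (2.4) requires only $O(h^{-1/2}\sqrt{\log(1/h)})$ bins, and these serve for every horizon. This is a comparison of orders, and it does not numerically certify the particular partitions used in [7].

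## 5. Conclusions and Future Work

Under Assumption 1 and condition (2.3), the partitioning error of the midpoint abstraction is of second order, uniformly in the horizon and in the model parameters. This order is optimal. Numerically useful values of $C$ and $c_*$, non-Gaussian noise, and time-varying set-points are not addressed here and are natural next steps.

## 6. Appendix

### 6.1. Notation and Elementary Estimates

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $r=\lceil d^{-2}\rceil$. Assumption 1 gives

$$
r\asymp d^{-2},\qquad\beta r\le C,\qquad\beta\Delta\le d,\qquad|b_m|\le d,\qquad\sqrt r\le C\ell .
$$

We take $\kappa_0\le1/(4K)$, so that $4\kappa\le1$. It is reduced in Lemmas 6.1 and 6.4, each time by comparison with constants that do not depend on it. The constant $c_*$ is chosen last. Since $\ell\ge2$, a small $c_*$ forces $\rho$ to be small.

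Besides $x$, we use the signed distance to the next threshold: $z=\Delta/2-x$ in mode $0$, and $z=x+\Delta/2$ in mode $1$. The dead-band becomes $[0,\Delta]$. From $s=(m,z)$ the process moves to $(m^+,u+w)$, where $w$ is standard normal and

$$
(m^+,u)=\begin{cases}(m,\ az-d_m),&z\ge0,\\(1-m,\ \Delta+d_m-az),&z<0.\end{cases} \tag{6.1}
$$

In all cases $u\ge-d$ and $W(m^+,u)\le e^{\kappa d}W(s)$.

Since $\log W$ is $\kappa$-Lipschitz, we have $[f]\le4\|f\|$ and

$$
|f(m,z+v)-f(m,z)|\le[f](1+|v|)e^{|v|}W(z).
$$

The $j$th derivative of $\mathbb Ef(m^+,u+w)$ in $u$ is $\mathbb E[\mathrm{He}_j(w)(f(m^+,u+w)-f(m^+,u))]$, where the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_j(w)^2=j!$. By Cauchy–Schwarz, for $z\ne0$, $j\ge1$ and smooth compactly supported $\varphi$,

$$
|(Pf)^{(j)}|\le C\sqrt{j!}\,[f]\,W,\qquad|(P\varphi')^{(j)}|\le C\sqrt{(j+1)!}\,\|\varphi\|\,W . \tag{6.2}
$$

Let $\xi$ be the multiple of $\rho\le1$ nearest to $v+w$. Expanding the rounding error and its square in Fourier series gives Sheppard's classical formulas [17]:

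$$
\mathbb E\xi=v+\frac\rho\pi\sum_{k\ge1}\frac{(-1)^k}{k}\sin\Big(\frac{2\pi kv}\rho\Big)e^{-2\pi^2k^2/\rho^2},\qquad
\operatorname{var}\xi=1+\frac{\rho^2}{12}+O(e^{-2\pi^2/\rho^2}). \tag{6.3}
$$

Let $\Pi_{\mathcal L}$ map a state to its representative in $\mathcal M^\circ$. Let $\Pi_\infty$ be midpoint rounding on the same grid, continued over the whole line. Define

$$
\hat P(s,\cdot)=P(\Pi_{\mathcal L}s,\cdot),\qquad\bar P(s,\cdot)=P(\Pi_\infty s,\cdot).
$$

The abstract states visited by the process with kernel $\hat P$ form the chain $\mathcal M^\circ$. For kernels, $\|\cdot\|$ denotes the operator norm, which is the same on functions and on measures.

### 6.2. Auxiliary Lemmas

**Lemma 6.1.** *Let $p\in\{1,2,4\}$. For $Q=P$, and under (2.3) also for $Q=\bar P$ and $Q=\hat P$,*

$$
Q^tW^p\le C(e^{-ct/r}W^p+1).
$$

*Under (2.3), every stopping time $\tau$ of the $\bar P$-process satisfies $\mathbb E_s[W(s_\tau)^2;\tau\le n]\le C(W(s)^2+n/r)$.*

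*Proof.* Let $\lambda=p\kappa$ and $\psi(z)=\cosh(\lambda(z-\Delta)^+)$. Then $\lambda(\psi-1)\le\psi'\le\lambda\psi$ and $0\le\psi''\le\lambda^2\psi$. Put $H(m,z)=\psi(z)$ for $z\ge0$, and $H(m,z)=\psi(\Delta+2d+|z|)$ for $z<0$. Then $H\asymp W^p$.

By (6.1), $u$ is smaller by at least $d/K$ than the argument of $\psi$ that defines $H(s)$. Hence

$$
\psi(u)-1\le e^{-\lambda d/K}(H(s)-1).
$$

Let $\Pi$ be the identity or $\Pi_\infty$, and let $z'$ be the coordinate of $\Pi(m^+,u+w)$. Then $|z'-u|\le|w|+1$. The mean of $z'-u$ vanishes in the first case. In the second, (6.3) and (2.3) bound its modulus by $\rho/\ell\le\rho d\le\lambda$.

Taylor's formula gives $\mathbb E\psi(z')\le(1+C\lambda^2)\psi(u)$. On $\{z'<0\}$ we have $|z'|\le d+|w|+1$, so $\mathbb E[H(z')-\psi(z')]\le C\lambda^2$. For small $\kappa_0$ it follows that

$$
P(H\circ\Pi)\le e^{-\lambda d/2K}(H-1)+1+C\lambda^2\le(1-c/r)H+C/r .
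$$

This also holds for $\Pi_{\mathcal L}$, because $H\circ\Pi_{\mathcal L}\le H\circ\Pi_\infty$.

Thus $Q(H\circ\Pi)\le(1-c/r)H\circ\Pi+C/r$ for each kernel and its rounding map. The first claim follows by iteration, since $H\circ\Pi\le CW^p$ and $QW^p\le CH\circ\Pi$. The second follows by optional stopping, since $H\circ\Pi_\infty\asymp W^p$. ∎

In particular $\|Q^t\|\le C$ for all $t$, which is used below without further mention. The next lemma provides smoothing over short times.

**Lemma 6.2.** *For $k\ge1$,*

$$
[P^kf]\le C\min\{k,r\}^{-1/2}\|f\|,\qquad\|\partial(\mu P^k)\|\le C\min\{k,r\}^{-1/2}\|\mu\| .
$$

*Proof.* Both bounds are immediate for $k=1$. A bound at one time persists, up to a constant, at all later times. We may therefore assume that $r$ is large, so that $a\ge1/2$, and that $k\le\varepsilon r$ for a small constant $\varepsilon$.

Let $P_0$ be the kernel obtained by setting $b_0=b_1=0$ in (2.2), with the same relay. Under $P_0$, the temperature $x_t$ has a Gaussian density $g_t$, with mean $a^tx$ and variance $\sum_{i<t}a^{2i}$. This variance is comparable to $t$ for $t\le Cr$. We first prove both bounds for $P_0$.

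*Step 1: densities.* Conditionally on $x_k=v$, the path has the form $x_t=\zeta_t+\gamma_tv$, where $\gamma_t\ge0$ and the law of $\zeta$ does not depend on $v$. The mode is a nondecreasing function of the path. Hence $q(v)=\mathsf P(m_k=1\mid x_k=v)$ is nondecreasing. The densities of the two modes are $g_kq$ and $g_k(1-q)$. Their total weighted variation is at most

$$
\int|g_k'|W+2\sup(g_kW)\le Ck^{-1/2}W(x).
$$

*Step 2: staying in the dead-band.* Start in the dead-band, at distance $v$ from an edge. We claim that the probability of remaining there for $n\le r$ steps is at most $C(1+v)/\sqrt n$.

While the path remains in the dead-band, its distance from that edge is at most $Z_t=v+d\,t+S_t$, where $S$ is a standard Gaussian random walk. Let $p_n$ be the probability of the event $\{Z_t\ge0\text{ for }t\le n\}$.

This event and $Z_n^+$ are increasing in the increments. By the Harris correlation inequality, the expectation of $Z_n$ on this event is at least $p_n\mathbb EZ_n^+\ge p_n\sqrt{n/2\pi}$. The mean undershoot of $Z$ below zero is at most one. Optional stopping therefore gives

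$$
p_n\sqrt{n/2\pi}\le1+v+d\sum_{t<n}p_t .
$$

The discrete Gronwall inequality yields $p_n\le C(1+v)n^{-1/2}e^{Cd\sqrt n}$, which proves the claim.

*Step 3: value functions.* Take a common initial mode and temperatures $x<x'\le x+1$, with midpoint $\bar x$. We may assume $k\ge4$. Embed the temperature in a continuous-time Ornstein–Uhlenbeck process and use reflection coupling [13]. The two paths are $a^t\bar x\mp D_t$ until the first zero $\tau$ of $D$, and coincide afterwards. The process $D_{t\wedge\tau}$ is a nonnegative supermartingale with $D_0\le1$.

Let $\tilde g_t$ be the density of $x_t'$. For integers $1\le t\le k$, the reflection principle gives

$$
\mathbb E[W(x_t)+W(x_t');\tau>t]=\int|g_t-\tilde g_t|W\le Ct^{-1/2}W(x).
$$

Likewise $\mathsf P(\tau>t)\le Ct^{-1/2}$. By the Markov property, the event $\{\tau>\lfloor k/2\rfloor\}$ contributes at most $Ck^{-1/2}\|f\|W(x)$ to the difference of the two values of $P_0^kf$.

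It remains to treat the event $E$ that $\tau\le\lfloor k/2\rfloor$ and the modes differ at time $k$. On $E$, one of the paths is outside the dead-band at some integer time before $\tau$. Let $\eta$ be the first such time. Also, on $E$ the merged path is in the dead-band at all integer times in $[\tau,k-1]$.

Put $q_t=(\Delta/2-a^t|\bar x|)^+$. Then $q_\eta\le D_\eta$ and $q_{t+1}\le q_t+d$. Given the past at time $\tau$, the mean distance of $x_{\lceil\tau\rceil}$ from the complement of the dead-band is at most $q_{\lceil\tau\rceil}+1$. By Step 2,

$$
\mathsf P(E)\le\frac C{\sqrt k}\,\mathbb E\big[1+D_\eta\mathbf 1_{\eta<\tau}+d\min\{\lceil\tau\rceil,k\}\big]\le\frac{C(1+d\sqrt k)}{\sqrt k}\le\frac C{\sqrt k}.
$$

The event $E$ is determined at time $k-1$, and $W(x_{k-1})=1$ on it. Hence it contributes at most $Ck^{-1/2}\|f\|$.

*Step 4: restoring the drift.* Shifting a Gaussian mean by $b_m$ gives $\|(P-P_0)f\|\le Cd[f]$.

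For a measure $\nu$ with a density, restrict $\nu$ to each of the four half-lines in (6.1). Each restriction has weighted variation at most $2\|\partial\nu\|$. On each of them, applying $P$ amounts to a translation by $b_m/a$, followed by the same contraction, mode update and noise as under $P_0$. Hence $\nu(P-P_0)$ is the Gaussian convolution of a measure of norm at most $Cd\|\partial\nu\|$. With Step 1, this gives

$$
\|\partial(\nu(P-P_0)P_0^i)\|\le Cd\,(i+1)^{-1/2}\|\partial\nu\|,\qquad0\le i\le r .
$$

Now apply the first identity below to functions and the second to measures:

$$
P^k=P_0^k+\sum_{j=0}^{k-1}P_0^{k-1-j}(P-P_0)P^j=PP_0^{k-1}+\sum_{j=1}^{k-1}P^j(P-P_0)P_0^{k-1-j}.
$$

Let $A_k$ be the supremum of either $[P^kf]/\|f\|$ or $\|\partial(\mu P^k)\|/\|\mu\|$. In both cases,

$$
A_k\le Ck^{-1/2}+Cd\sum_{j=1}^{k-1}(k-j)^{-1/2}A_j .
$$

Since $\sum_j(j(k-j))^{-1/2}\le C$ and $d\sqrt k\le C\sqrt\varepsilon$, induction gives $A_k\le Ck^{-1/2}$ for small $\varepsilon$. ∎

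The following is a quantitative form of the zero-two law [15]. Its proof uses the coin-splitting idea of the Ornstein and Mineka couplings [13].

**Lemma 6.3.** *For $k\ge1$ and $0\le j\le r$, we have $\|P^{k+j}-P^k\|\le C\sqrt{r/k}$.*

*Proof.* By Lemma 6.1, there are $n\in(r,Cr]$ and $b\le C$ such that $P^tW\le W/2+b$ for $t\ge n$. Put $S(s,\cdot)=P^n(s,\cdot)\wedge P^{n+j}(s,\cdot)$.

*Step 1: the mass of $S(s,\cdot)$ is at least a constant $c_2>0$ whenever $W(s)\le4b$.* This mass equals $\inf_A\{P^n(s,A)+P^{n+j}(s,A^c)\}$. Up to time $2n$, the likelihood ratio of the $P_0$-path relative to the $P$-path has second moment at most $e^{2nd^2}\le C$. Thus $P_0^t(s,A)^2\le CP^t(s,A)$ for $t\le2n$, and it suffices to treat $P_0$.

We have $|x|\le\Delta/2+C\sqrt r$, so $|a^tx-x|\le C\sqrt r$ for $t\le2n$. Hence $\int g_n\wedge g_{n+j}\ge c_1$ for a constant $c_1>0$. Summation by parts and Kolmogorov's inequality give a constant $C_1$ such that $\max_{t\le2n}|x_t-x|\le C_1\sqrt r$ with probability at least $1-c_1/4$.

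If $|x|\le\Delta/2-C_1\sqrt r$, the mode is constant on this event, and the common mass is at least $c_1/2$. Otherwise, by symmetry, assume $|x-\Delta/2|\le C\sqrt r$. For $t\in\{n,n+j\}$ and $0<v-\Delta/2\le\sqrt r$, the density at $(1,v)$ is at least

$$
\int_v^{v+1}g_{t-1}(v')\phi(v-av')\,dv'\ge c/\sqrt r .
$$

Integrating over $v$ completes this step.

*Step 2: randomized durations.* We may assume $k\ge2n$. Run $I=\lfloor k/2n\rfloor$ rounds, each of one of three kinds:

- a move by $(P^n-S)/2$, of duration $n$;
- a move by $(P^{n+j}-S)/2$, of duration $n+j$;
- a move by $S$, whose duration, $n$ or $n+j$, is decided by an independent fair coin.

Let $T\le k$ be the total duration, $s^*$ the final state, and $M$ the number of rounds of the third kind. Induction over the rounds gives $P^{k'}f(s)=\mathbb E\,P^{k'-T}f(s^*)$ for $k'\ge k$.

Given everything except the coins, $T$ is a constant plus $j$ times a binomial variable with parameters $(M,1/2)$. The $L^1$ distance between this binomial law and its unit shift is at most $2(M+1)^{-1/2}$. Therefore

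$$
|P^{k+j}f(s)-P^kf(s)|\le C\|f\|\,\mathbb E[(M+1)^{-1/2}W(s^*)].
$$

Let $\mathcal R=(P^n+P^{n+j}-S)/2$ and $W_1=W+2b/c_2$. Treating $W\le4b$ and $W>4b$ separately gives

$$
\mathcal RW_1\le\tfrac34W+2b/c_2\le\gamma W_1
$$

for a constant $\gamma<1$. Hence $\mathbb E[2^{-M}W(s^*)]=\mathcal R^IW(s)\le C\gamma^IW(s)$. Also $\mathbb EW(s^*)\le CW(s)$.

Choose $\varepsilon>0$ with $2^\varepsilon\gamma<1$. The inequality $(M+1)^{-1/2}\le(\varepsilon I)^{-1/2}+2^{\varepsilon I-M}$ finishes the proof. ∎

Regularity in time is converted into regularity in space by a shift-coupling [1], in which two copies of the process meet at different times.

**Lemma 6.4.** *If $\|f\|<\infty$, then $[f]\le C\sqrt r\,\|Pf-f\|$.*

*Proof.* By scaling, it suffices to show $[f]\le C\sqrt r$ when $\|Pf-f\|\le1$. Call $\mathbb E\sum_{t<\tau}W(s_t)$ the *cost* of a stopping time $\tau$. By Dynkin's formula, a finite cost bounds $|f(s)-\mathbb Ef(s_\tau)|$.

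*Step 1: descents.* Let $Y=\Delta+1/\beta$ and $L\in[0,Y]$. A *descent below $L$* runs the process from $z\ge L$ until $z_t<L$. The mode does not change during a descent. Every step has mean at least $aL-d\ge L-C$, so the undershoot is stochastically dominated by $C+|w|$.

Take $\psi$ from Lemma 6.1 with $\lambda=\kappa$, and put $\Psi(z)=\int_L^z\psi$. During a descent, for small $\kappa_0$,

$$
\mathbb E\Psi(u+w)\le\Psi(z-d/K)+C\kappa\psi(z)\le\Psi(z)-cd\,W(z).
$$

Hence the cost is at most $C\sqrt r(1+z-L)W(z)$. If $L=Y$, then $u\le z-1$, so the expectation of $e^{\kappa(z_t-\Delta)}$ contracts by the factor $e^{-\kappa/2}$ at each step. In this case the cost is at most $C\sqrt r\,W(z)$.

*Step 2: one coupling attempt.* For two states $z_1<z_2$ with the same mode, put $z^-=\max\{-z_1,0\}$, $\overline W=\max\{W(z_1),W(z_2)\}$, and

$$
\mathcal D=(B+z_2-z_1+2z^-)\,\overline W .
$$

The constant $B\ge1$ is chosen below. Put $\mathcal D=0$ for identical states. Let $\Lambda<\infty$ be the least constant such that $|f(m,z_1)-f(m,z_2)|\le\Lambda\mathcal D$ for all pairs.

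Let $L$ be the point of $[0,Y]$ nearest to $z_1$. Perform three operations.

1. Let each copy that is not already below $L$ descend below $L$.
2. If exactly one copy is now negative, let the other descend below $0$.
3. Let both copies take one step, with maximally coupled successors. They have the same next mode. Call their noises $w_1,w_2$.

The second operation occurs only if an undershoot in the first exceeds $L$. By Step 1, the total expected cost is therefore at most $C\sqrt r\,\mathcal D$.

Let $\zeta$ be the sum of the at most three undershoots, and put $\xi=\zeta+3(K+|w_1|+|w_2|)$. Then $\mathbb Ee^{3\xi}\le C$ and $\mathbb E\xi\le C_0$, where $C$ and $C_0\ge1$ do not depend on $\kappa_0$ or $B$.

Before the last operation, the copies are within distance $z^-+\zeta$ and have weights at most $e^{\kappa\zeta}\overline W$. Since $u\ge-d$, the final pair satisfies

$$
\mathcal D_{new}\le(B+z^-+\xi)\,e^{\kappa\xi}\,\overline W .
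$$

Let $q$ be the probability that the copies merge. Then

$$
\mathbb E\mathcal D_{new}\le\overline W\,\{B(1-q)+z^-+C_0+C\kappa(B+z^-)\}.
$$

If $z^-\le2C_0$, Markov's inequality for $\zeta$ gives $q\ge q_0:=\Phi(-2C_0)$. Choose $B=2C_0/q_0$. Then $Bq+z^--C_0\ge(C_0+z^-)/3$ for every value of $z^-$. Thus $\mathbb E\mathcal D_{new}\le(1-c)\mathcal D$ for small $\kappa_0$. It follows that $\Lambda\le C\sqrt r+(1-c)\Lambda$, so $\Lambda\le C\sqrt r$.

*Step 3: conclusion.* Let $z_2-z_1\le1$. If $z_1\ge-1$, then $\mathcal D\le C\overline W$. Otherwise both points are negative. One step with common noise then costs at most $2\overline W$ and gives $\mathbb E\mathcal D_{new}\le C\overline W$. In both cases $|f(m,z_1)-f(m,z_2)|\le C\sqrt r\,\overline W$. ∎

The last lemma bounds the error of a single rounding.

**Lemma 6.5.** *Assume (2.3). Let $|F^{(j)}|\le\sqrt{(j+1)!}\,W$ for all $j\ge1$ on each of the four half-lines in (6.1). For every measure $\mu$ with a density,*

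$$
|\mu(F\circ\Pi_\infty-F)|\le C\rho^2\big(\|\partial\mu\|+\|\mu\|/\ell\big).
$$

*Proof.* Work on one half-line, with bins $[v_i,v_{i+1}]$. Replace the density on each bin by its average $\mu_i$. This changes the integral by at most $C\rho^2\|\partial\mu\|$, because $|F\circ\Pi_\infty-F|\le C\rho W$.

Put $p=\lceil\rho^{-2}\rceil$. The Euler–Maclaurin formula for the midpoint rule reads

$$
\rho F(v_i+\rho/2)-\int_{v_i}^{v_{i+1}}F=\Xi(v_{i+1})-\Xi(v_i)+R_i,\qquad\Xi=\sum_{j=1}^p\frac{B_{2j}(1/2)}{(2j)!}\rho^{2j}F^{(2j-1)} .
$$

The Bernoulli polynomials satisfy $|B_{2j}|/(2j)!\le4(2\pi)^{-2j}$ on $[0,1]$, and $|R_i|\le4(\rho/2\pi)^{2p}\int_{v_i}^{v_{i+1}}|F^{(2p)}|$.

Let $t_j=(\rho/2\pi)^{2j}\sqrt{(2j+1)!}$. For $1\le j\le p$ we have $t_j/t_{j-1}\le5/(4\pi^2)<e^{-2}$. Hence $|\Xi|\le C\rho^2W$. By (2.3),

$$
\sum_i|\mu_iR_i|\le Ce^{-2/\rho^2}\|\mu\|\le C\rho^2\|\mu\|/\ell .
$$

Finally, sum $\sum_i\mu_i(\Xi(v_{i+1})-\Xi(v_i))$ by parts. Each $|\mu_i-\mu_{i-1}|$ is at most the variation of the density on two adjacent bins. At the threshold, $W=1$ and $|\mu_i|\le\|\partial\mu\|$. The sum is therefore at most $C\rho^2\|\partial\mu\|$ in modulus. ∎

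### 6.3. Proofs of the Theorems

Write $\mathcal A=r^{-1}\sum_{j<r}P^j$. Since $(P-I)\mathcal A=(P^r-I)/r$, Lemma 6.3 gives

$$
\|(I-\mathcal A)P^k\|\le C\sqrt{r/k},\qquad\|(P-I)\mathcal AP^k\|\le C/\sqrt{rk}. \tag{6.4}
$$

**Proof of Theorem 2.1.** Let $\|f\|=1$. We first show that $[P^kf]\le C(k+1)^{-1/2}$. For $k\le2r$ this follows from Lemma 6.2 and $[f]\le4$. For $k>2r$, write

$$
P^kf=\mathcal AP^kf+P^r(I-\mathcal A)P^{k-r}f .
$$

Apply Lemma 6.4 to the first term and Lemma 6.2 to the second. By (6.4), each has seminorm at most $Ck^{-1/2}$.

Put $F=P^kf$ with $k\ge1$. Summing over unit intervals in $z$ gives $|F(m,z)-F(m,0)|\le C\ell k^{-1/2}W(z)$. At $s=(0,-1)$ the mode switches. Hence, up to errors $C\ell k^{-1/2}$, we have $F(s)=F(0,0)$ and $PF(s)=F(1,0)$. By Lemma 6.3, also $|PF(s)-F(s)|\le C\ell k^{-1/2}$.

With $|f|_*=\inf_{v\in\mathbb R}\|f-v\|$, this proves $|P^kf|_*\le C\ell k^{-1/2}|f|_*$. Thus there is $k_0\le C\ell^2$ such that

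$$
|P^{k_0}f|_*\le\tfrac12|f|_* . \tag{6.5}
$$

Iteration gives $|P^kf|_*\le Ce^{-ck/\ell^2}\|f\|$. Consequently $P^k(s,\cdot)$ is a Cauchy sequence with a limit $\pi$ independent of $s$, and the bounds involving $\pi$ follow. Finally, apply the first estimate, with $\lceil k/2\rceil$ steps, to $P^{\lfloor k/2\rfloor}f-\pi f$. ∎

**Proof of Theorem 2.2.** Lemma 6.2 settles the cases $k\le2r$ and $\Delta\le\sqrt r$. Assume otherwise, so that $\ell\asymp\Delta$. By linearity, assume $\mu\ge0$. We claim that every $\nu\ge0$ satisfies

$$
\|\partial(\nu P^2)\|\le C\big(\sqrt r\,\|\nu P-\nu\|+\|\nu\|/\Delta\big). \tag{6.6}
$$

To deduce the theorem, take $\nu=\mu P^{k-2}\mathcal A$ and write $\mu P^k=\nu P^2+\mu P^{k-r}(I-\mathcal A)P^r$. Then use (6.6), (6.4) and Lemma 6.2.

To prove (6.6), let $\varphi$ be smooth and compactly supported, with $\|\varphi\|\le1$. By Theorem 2.1, the function $F=\sum_{k\ge0}P^k(\varphi-\pi\varphi)$ has finite norm and solves $F-PF=\varphi-\pi\varphi$. Lemma 6.4 gives $[F]\le C\sqrt r$.

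Put $U(s)=\mathbb E[wF(m^+,u+w)]$, so that $\|U\|\le C\sqrt r$. By (6.1), the $z$-derivative $V$ of $PF$ equals $aU$ for $z>0$ and $-aU$ for $z<0$. Away from zero, $F'=\varphi'+V$. At zero, $F(m,\cdot)$ has a jump $J_m$ with $|J_m|\le[F]$.

Gaussian integration by parts gives $U=P\varphi'+PV+J_{m^+}\phi(u)$. Equivalently,

$$
P\varphi'=(V-PV)+(U-V)-J_{m^+}\phi(u). \tag{6.7}
$$

With $\chi=\mathbf 1_{z<0}$, we have $|U-V|\le C\sqrt r(\beta+\chi)W$. Since $u\ge-K$,

$$
P(W\chi)=\phi(u)\int_0^\infty e^{\kappa v-uv-v^2/2}dv\le C\phi(u),\qquad
P^2\chi\ge\Phi(-1)\int_0^1\phi(v-u)\,dv\ge c\,\phi(u).
$$

Integrating (6.7) against $\nu P$ therefore yields

$$
|\nu P^2\varphi'|\le C\sqrt r\,\big(\|\nu P-\nu\|+\beta\|\nu\|+\nu P^2\chi+\nu P^3\chi\big). \tag{6.8}
$$

It remains to bound the switching probabilities. Let $g(m,z)=\vartheta(z/\Delta)$, where $\vartheta$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

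If $z<0$, then $u\ge\Delta$, so $Pg-g\ge1/2$. If $z\ge0$, then $u\ge\min\{z,\Delta\}-d$, so $Pg-g\ge-C(d/\Delta+\Delta^{-2})\ge-Cd/\Delta$. Hence $\chi\le2(Pg-g)+Cd/\Delta$, and

$$
\nu P^i\chi\le C\|\nu P-\nu\|+C(d/\Delta)\|\nu\|,\qquad i=2,3 .
$$

Insert this in (6.8), use $\beta\le d/\Delta$, and take the supremum over $\varphi$. This proves (6.6). ∎

**Proof of Theorem 2.3.**

*Step 1: the infinite grid.* Fix $s$, and put $\mu_t=(P\bar P^{t-1})(s,\cdot)$ and $e_t=\mu_t(\bar P-P)$. Then $\|\mu_t\|\le CW(s)$ and

$$
\mu_n=P^n(s,\cdot)+\sum_{t=1}^{n-1}e_tP^{n-1-t}. \tag{6.9}
$$

Define the finite quantity

$$
Z=\max_{1\le t\le N}\frac{\|\partial\mu_t\|+\|\mu_t\|/\ell}{\omega_t}.
$$

Apply Lemma 6.5 to $Pf$ and to $P\varphi'$, using (6.2). For $t\le N$ we obtain

$$
|e_t(f)|\le C\rho^2Z\omega_t[f],\qquad\|\partial e_t\|\le C\rho^2Z\omega_t .
$$

Theorem 2.1 then gives

$$
\|e_tP^k\|\le C\rho^2Z\omega_t\alpha_k . \tag{6.10}
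$$

For $k\ge1$, use (6.10) on the first $\lfloor k/2\rfloor$ steps and Theorem 2.2 on the others. Together with the bound on $\partial e_t$, this shows for all $k\ge0$ that

$$
\|\partial(e_tP^k)\|\le C\rho^2Z\omega_t\gamma_k,\qquad\gamma_k=(k+1)^{-1}e^{-ck/\ell^2}.
$$

Splitting the sum at $t=n/2$, we have

$$
\sum_{t<n}\omega_t\gamma_{n-1-t}\le\frac2n\sum_{t<n/2}\omega_t+C\omega_n\sum_k\gamma_k\le C\omega_n\log\ell .
$$

Differentiate (6.9) for $n\le N$, and apply Theorem 2.2 to its first term. The result is

$$
Z\le CW(s)+C\rho^2(\log\ell)Z .
$$

For small $c_*$, this implies $Z\le CW(s)$. Furthermore,

$$
\sum_{t<N}\omega_t\alpha_{N-1-t}\le\sum_{t<N}\frac1{\sqrt{t(N-t)}}+\frac1\ell\sum_k\alpha_k\le C .
$$

Thus (6.9) and (6.10) prove

$$
\|P\bar P^{N-1}-P^N\|\le C\rho^2\qquad\text{for all }N\ge1. \tag{6.11}
$$

The states $s$ and $\Pi_\infty s$ lie on the same side of the threshold. By (6.2) and Theorem 2.1, their images under $P^N$ differ in norm by at most $C\rho_0\alpha_{N-1}W(s)$, where $\rho_0$ is the distance between them. Applying (6.11) at $\Pi_\infty s$ gives

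$$
\|(\bar P^N-P^N)(s,\cdot)\|\le C(\rho^2+\rho_0\alpha_{N-1})W(s). \tag{6.12}
$$

*Step 2: truncation for $\mathcal M^\circ$.* By (6.12), $\|\bar P^{k_0}-P^{k_0}\|\le C\rho\le1/4$. With (6.5), this yields $|\bar P^kf|_*\le Ce^{-ck/\ell^2}\|f\|$.

Put $G=(\mathcal L-\delta)/(2\sigma)$, so that $G\ge\mathcal L/(4\sigma)\ge\Delta/2$. Run the processes with kernels $\hat P$ and $\bar P$ together until the first time $\tau$ at which the temperature is outside the range. At that time $W\ge e^{\kappa G}$. For $j\le r$, Lemma 6.1 gives

$$
\|(\hat P^j-\bar P^j)(s,\cdot)\|\le C\,\mathbb E[W(s_\tau);\tau\le j]\le Ce^{-\kappa G}W(s)^2 .
$$

Telescope $\hat P^N-\bar P^N$ over blocks of length $r$, of which the first may be shorter. The terms have the form $\hat P^t(\hat P^j-\bar P^j)\bar P^{ir}$, with distinct $i\ge0$. The middle factor annihilates constants, and $\hat P^tW^2\le CW^2$. Hence

$$
\|(\hat P^N-\bar P^N)(s,\cdot)\|\le C\frac{\ell^2}r\,e^{-\kappa G}W(s)^2\le Ce^{-\kappa G/2}W(s)^2 .
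$$

The last inequality uses $\ell^2/r\le C(1+d\Delta)^2$. Add (6.12), and note that $\|\cdot\|$ dominates the sum of the absolute errors over the abstract states.

*Step 3: truncation for $\mathcal M$.* This chain follows the abstract states of the $\bar P$-process up to time $\tau$. By Lemma 6.1,

$$
\mathsf P(\tau\le N)\le Ce^{-2\kappa G}\big(W(s)^2+Nd^2\big).
$$

Adding (6.12) proves the claim for $\mathcal M$.

For the initialization at time one, use (6.11) in place of (6.12). The truncation estimates are then integrated against $P(s_0,\cdot)$, and $PW^2\le CW^2$. ∎

**Proof of Theorem 2.4.** For each load, couple its mode at time $N$ maximally with that of its chain, independently across loads. By Theorem 2.3, the $j$th pair of modes differs with probability at most $C\mathcal E_N(s_{0j})$. Summing over $j$ bounds $\mathbb E|y(N)-y_{abs}(N)|$, and hence the difference of the expectations. ∎

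**Proof of Theorem 2.5.** Choose $d_0=d_1=\bar d\in[1/2,1]$, and let $\Delta\in[4N,4N+2]$ be an even multiple of $\rho$. For small $\beta$, Assumption 1 holds with $K=3$, and $\ell\le4N+5$. Start in mode $0$, at a representative point $z_0\in[0,2N]$.

For fixed $N$, the expected modes converge as $\beta\to0$ and $\mathcal L\to\infty$. It therefore suffices to prove strict inequalities for (6.1) with $a=1$, on the infinite grid.

Until it first becomes negative, $z_t=z_0-S_t$, where $S$ is a random walk. For the TCL, its increments are $\bar d+w$. For the midpoint chain, they are these values rounded to multiples of $\rho$. In either case, let $\mu$ and $v$ be the mean and variance of an increment.

A second switch by time $N+1$ requires the temperature to travel a distance of at least $4N$ within $N$ steps. By Chebyshev's inequality, this has probability $O(1/N)$. Kingman's bound for the maximum of a random walk with negative drift gives $\mathbb E[\max_{t\le N}S_t-S_N]\le v/(2\mu)$. Markov's inequality at level $N^{1/4}$ and the Berry–Esseen theorem now yield, uniformly for small $\rho$,

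$$
\mathbb E\,m(N+1)=\Phi\Big(\frac{N\mu-z_0}{\sqrt{Nv}}\Big)+O(N^{-1/4}).
$$

Write $\hat\mu$ for the mean increment of the chain, and use (6.3).

1. Take $\bar d/\rho$ an integer, so that $\hat\mu=\bar d$. Put $N=\lceil\rho^{-10}\rceil$ and $z_0=N\bar d+\sqrt N+O(1)$. The error is $\phi(1)\rho^2/24+o(\rho^2)$, and $\phi(1)/24>1/100$.

2. Take $\bar d/\rho-1/4$ an integer, so that $|\hat\mu-\bar d|\sim(\rho/\pi)e^{-2\pi^2/\rho^2}$. Put $N=\lceil e^{40/\rho^2}\rceil$ and $z_0=N(\bar d+\hat\mu)/2+O(1)$. Since $2\pi^2<20$, we have $\sqrt N|\hat\mu-\bar d|\to\infty$. The error tends to one, and $\rho^2\log\ell\to40$.

3. Shifting the representative points replaces $\bar d$ by $\bar d\pm\rho/4$ before rounding. Hence $|\hat\mu-\bar d|\sim\rho/4$. Put $N=\lceil\rho^{-3}\rceil$ and choose $z_0$ as in case 2. The error again tends to one. ∎

**Proof of Theorem 3.1.** We have $\tilde d=\tilde b_0-\tilde b_1\ge d/2$, so $W^2\le\tilde W^4$. Lemma 6.1 gives $\tilde P^tW^2(s_0)\le C$ for all $t$.

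From any state, the two kernels have the same next mode. Their Gaussian means differ by at most $\upsilon_a(\beta|x|+d)\le C\upsilon_ad\,W$. Thus $|(\tilde P-P)f|\le C\upsilon_ad\,[f]W^2$. For $|f|\le1$, Theorem 2.1 yields

$$
|(\tilde P^N-P^N)f(s_0)|\le\sum_{k<N}|\tilde P^{N-1-k}(\tilde P-P)P^kf(s_0)|\le C\upsilon_ad\sum_k\alpha_k\le C\upsilon_ad\,\ell .
$$

Since $d\ell\le C(1+d\Delta)$, the proof is complete. ∎
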